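\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{A local converse theorem for modulating function and algebraic
observers of analytic nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
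Modulating function observers recover a state exactly from finitely many
integrals of measured signals. This paper determines, locally, the real-analytic
plants for which this is possible. We consider estimators that apply an arbitrary
map to finitely many samples of the output and of a linear filter. The filter
matrix, called the kernel, may depend nonlinearly on time, input and output. For
analytic kernels, an estimator that is exact on some open set of trajectories
exists if and only if the state is locally determined by the output together with
an observable Lie system driven by the measured signals. For strongly accessible
plants, modulated integrals correspond in this way to linear time-variant dynamics
with input-output injection, and iterated integrals to triangular polynomial
dynamics, in both cases with an implicit output equation. The Lie structure remains
necessary for piecewise smooth kernels. As an application, consider a pendulum
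with polynomial friction and piecewise smooth kernels. Modulated integrals suffice
up to degree two, degree three requires a filter with a non-solvable Lie algebra,
and from degree four on no estimator of this kind is exact. A two-link manipulator
has a locally exact observer built from iterated integrals, but none built from
single integrals.
\end{abstract}

\section{Introduction}

A recurring question in non-asymptotic estimation is how far the class of
admissible systems can be extended. The modulating function (MF) method integrates
the model against a test function and moves all derivatives onto that function.
The unknown state then becomes an explicit function of finitely many integrals of
measured signals. The method was introduced for identification \cite{Shinbrot} and
is closely related to the algebraic approach of \cite{FliessSira}. It gives exact
observers for linear systems \cite{Byrski} and joint estimators of states and
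parameters \cite{JouffroyReger}.

Noack, N'Doye, Reger and Laleg-Kirati \cite{Noack} develop the method for linear
time-variant (LTV) systems with input-output injection,
\begin{equation}\label{eq:ltv}
  \dot x=A(t)x+\phi(y,u,t),\qquad y=Cx .
\end{equation}
They couple it with an output predictor and compare it with the delay-based
estimator of \cite{Mazenc}, which treats the same class. Beyond such classes,
MF designs may resort to approximation, for instance by expanding the unknown
states in a finite basis \cite{Marani}. This leaves open whether the structure
\eqref{eq:ltv} is a convenience or a necessity. Additional kernels, nonlinear
functions of the measurements, delayed samples or a nonlinear read-out might
conceivably make the method exact for any observable plant.

Earlier work approaches the question from the side of sufficiency. Conditions for
transforming or immersing a system into a linear one with output injection are
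given in \cite{KrenerIsidori,Jouan}. Parameter estimation-based observers
\cite{Ortega} start from coordinates whose derivative is measured, and their
solvability is studied in \cite{Yi}. Systems that are linear in the unmeasured
state admit dead-beat observers \cite{KarafyllisJiang}. General Luenberger
transformations exist under weak assumptions, but they depend on the input
\cite{BernardAndrieu}. We are not aware of a result that derives a normal form from
the mere existence of an exact MF observer. The closest analogue is the use of Lie
algebras to rule out finite-dimensional stochastic filters \cite{Hazewinkel}.

The idea of this paper is to vary the input so that the state returns to its
nominal trajectory while the modulated integrals do not. Whatever can be changed in
this way carries no exact information about the state. What cannot be changed
defines a function of time and state, and that function obeys a differential
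equation driven by measured signals. This adapts the holonomy reduction of
differential geometry \cite{AmbroseSinger} to trajectories, which cannot be run
backward. The argument does not need commutativity, so it also covers iterated
integrals and general linear filters. The resulting normal forms are Lie systems
in the classical sense \cite{Carinena}.

For real-analytic plants with any number of inputs and outputs, the contributions
are the following.
\begin{enumerate}
\item For analytic kernels, we give a necessary and sufficient condition for the
existence of an observer that is exact on some open set of trajectories
(Theorem~\ref{thm:main}). No regularity of the read-out is assumed.
\item We make the condition explicit for modulated and for iterated integrals
(Corollary~\ref{cor:forms}). For strongly accessible plants, modulated integrals
lead precisely to the dynamics in \eqref{eq:ltv}, with the output equation allowed
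to be nonlinear and implicit.
\item We show that the Lie structure is still necessary for piecewise smooth
kernels (Theorem~\ref{thm:smooth}).
\item We decide the existence question for pendulums with polynomial friction and
for the two-link manipulator (Theorems~\ref{thm:pend} and~\ref{thm:arm}). These
examples show that single integrals, iterated integrals and general linear filters
have strictly increasing scope.
\end{enumerate}
All statements are local. The impossibility results therefore exclude global
observers as well, whereas the existence results hold near a trajectory.

Section~\ref{sec:setup} defines the observers and the normal forms.
Section~\ref{sec:main} proves the characterization. Section~\ref{sec:ex} treats the
examples, and Section~\ref{sec:concl} concludes.

\medskip
\noindent\textbf{Notation:}
Variables used as subscripts denote partial derivatives, and $DZ$ is the Jacobian
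of a vector field $Z$. The bracket of vector fields is $[Z,Z']=DZ'\,Z-DZ\,Z'$.
First variations are marked by $\delta$. The set $C_c^\infty(a,b)$ consists of the
smooth functions with compact support in $(a,b)$. For a real matrix Lie algebra
$\fg$, the corresponding connected Lie group is $\cG$. An \emph{action} of $\fg$ on
an open set $\cZ\subset\R^r$ is a linear map $\xi\mapsto Z_\xi$ into vector fields
with $[Z_\xi,Z_{\xi'}]=-Z_{[\xi,\xi']}$, as for $Z_\xi(z)=\xi z$. It is
\emph{transitive} if the $Z_\xi$ span every tangent space.

\section{Algebraic Observer Structure}\label{sec:setup}

\subsection{Nonlinear Problem Setup}

Consider the plant
\begin{equation}\label{eq:sys}
  \dot x=f(x,u),\qquad y=h(x),\qquad
  x\in X\subset\R^n,\quad u\in U\subset\R^m,\quad y\in\R^p .
\end{equation}

\begin{ass}\label{as:an}
The sets $X$ and $U$ are open and connected, and $f$ and $h$ are real analytic.
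\end{ass}

This assumption is in force throughout. Unknown constant parameters are included as
states with zero derivative. Analytic time dependence is included by adjoining a
clock to both the state and the output.

The variable $s\in[0,T]$ denotes time within the estimation horizon. A
\emph{trajectory} is a pair $(x(0),u)$ with $u\in C^\infty([0,T],U)$ whose solution
exists in $X$ on $[0,T]$. Trajectories carry the topology of
$\R^n\times C^\infty$.

The strong accessibility distribution $\Delta(x)$ is spanned by the differences and
the iterated brackets of the fields $f(\cdot,u)$, $u\in U$. Let $d$ be its maximal
dimension, which is attained on an open dense set. We call the plant
\emph{strongly accessible} if $d=n$.

\subsection{Matrix-valued Modulation}

\begin{defi}[Locally exact observer]\label{def:obs}
A \emph{$\fg$-observer} consists of a kernel $K(s,y,u)\in\fg$ and instants
$0=t_0<\dots<t_N=T$. It integrates
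\begin{equation}\label{eq:filter}
  \dot G=K(s,y,u)\,G,\qquad G(0)=I,
\end{equation}
and records the data $\cM=\big(y(t_i),G(t_i)\big)_{i=0}^N$. It is \emph{locally
exact} if there are a nonempty open set $\cO$ of trajectories and a map $\Psi$ such
that $x(T)=\Psi(\cM)$ on $\cO$. Here $X$ and $U$ may first be replaced by nonempty
connected open subsets, and $\Psi$ is arbitrary.
\end{defi}

Let $Y$ be an open set containing $h(X)$. The kernel is \emph{analytic} if it is
analytic on $J\times Y\times U$ for an open interval $J\supset[0,T]$. It is
\emph{piecewise smooth} if $[0,T]$ splits into finitely many intervals on each of
which $K$ agrees with a smooth function on $\R\times Y\times U$.

The definition contains several familiar constructions.
\begin{itemize}
\item The kernel $K=\left(\begin{smallmatrix}0&k\\0&0\end{smallmatrix}\right)$
with a column $k$ produces the \emph{modulated integrals}
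$\int_0^{t_i}k(s,y,u)\,\dd s$. These, together with output samples, are the data of
the exact reconstruction formulas underlying \cite{Noack,Mazenc}. The algebra is
abelian. We call $k$ \emph{separable} if $k=\varphi(s)\alpha(y,u)$ with a matrix
$\varphi$ and a vector $\alpha$.
\item Strictly triangular kernels produce finite families of \emph{iterated
integrals}, that is, integrals of $\prod_{l=1}^{j}k_l(s_l,y(s_l),u(s_l))$ over
$0<s_1<\dots<s_j<t_i$. The algebra is nilpotent.
\item General kernels produce transition matrices and Gramians that depend on the
measured signals, as used in \cite{KarafyllisJiang}.
\end{itemize}
Filters that are nonlinear in their own state are not covered. Neither are infinite
iterations such as those of \cite{Tsinias}.

\begin{defi}[Injection form]\label{def:form}
A \emph{form} of the plant consists of maps $\tau$, $R$ and $c$ such that, on some
nonempty open set of $(s,x,u)$, the variable $z=\tau(s,x)\in\R^r$ satisfies
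\begin{equation}\label{eq:form}
  \dot z=R(s,z,y,u),\qquad 0=c(s,z,y),
\end{equation}
and $x\mapsto(\tau(s,x),h(x))$ is an immersion. It is a \emph{$\fg$-form} if
\begin{equation}\label{eq:lie}
  R(s,z,y,u)=Z_{K(s,y,u)}(z)
\end{equation}
for an action $Z$ of $\fg$ and a $\fg$-valued kernel $K$. A form is
\emph{observable} if the LTV pair $(c_z,R_z)$ is observable along at least one
solution of \eqref{eq:sys} that stays in this open set.
\end{defi}

The linearization in this definition is taken with respect to $z$ only, with $y$
and $u$ treated as known signals. The constraint $c$ may be empty.

\subsection{Input Variations}

Two lemmas prepare the converse. The first turns exactness into a statement about
first variations.

\begin{lemma}[Variation test]\label{lem:test}
Let an observer with piecewise smooth kernel be exact on $\cO$. Then $\cO$ has a
nonempty open subset on which
\begin{equation}\label{eq:test}
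  \delta\cM=0\quad\Longrightarrow\quad\delta x(T)=0 .
\end{equation}
\end{lemma}

\begin{proof}
Take the open subset on which the derivative of $\cM$ has its largest rank
$\ell$. Given a nonzero variation with $\delta\cM=0$, adjoin $\ell$ variations that
attain the rank. On the resulting $(\ell+1)$-parameter family, $\cM$ has constant
rank $\ell$. Its level set is therefore a curve tangent to the given variation. By
exactness, $x(T)$ is constant on this curve.
\end{proof}

The second lemma concerns any analytic system $\dot\chi=g(s,\chi,u)$, $u\in U$, on
a connected manifold. Let $\cL$ be the distribution spanned by the fields
$\partial_s+g(\cdot,u)$ and their iterated brackets. Let $\cL_0$ consist of the
vectors of $\cL$ with no $\partial_s$ component. For the plant, $\cL_0=\Delta$. A
trajectory is \emph{regular on $(a,b)$} if input variations in $C_c^\infty(a,b)$
produce every $\delta\chi(b)\in\cL_0$. The lemma is a version of the genericity of
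nonsingular controls \cite{Sontag,Coron}, and we include a proof.

\begin{lemma}[Regular inputs]\label{lem:reg}\leavevmode
\begin{enumerate}
\item Along any trajectory, the homogeneous variational equation maps $\cL_0$ onto
$\cL_0$, and input variations produce only vectors in $\cL_0$.
\item Any trajectory can be made regular on $(a,b)$ by adding an arbitrarily small
element of $C_c^\infty(a,b)$ to its input.
\end{enumerate}
\end{lemma}

\begin{proof}
By Nagano's theorem \cite{Nagano}, a Lie algebra of analytic vector fields
partitions the manifold into maximal integral manifolds. Every solution
$(s,\chi(s))$ stays in one of them, whatever the input. Differentiating with
respect to the input, and to the initial point within that manifold, gives (i).

For (ii), consider a neighborhood of admissible perturbations of the input and all
times $\sigma\in(a,b)$. Let $\ell$ be the largest dimension of the space of vectors
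$\delta\chi(\sigma)$ produced by variations in $C_c^\infty(a,b)$, attained at
$(\bar u,\sigma_0)$. By density in $L^1$, this dimension is attained with
variations $\psi_1,\dots,\psi_\ell\in C_c^\infty(a,\sigma_0)$. Take a scalar
$\psi\in C_c^\infty(a,b)$ equal to one near $\sigma_0$, and apply the inputs
\[
  \bar u+\textstyle\sum_i\rho_i\psi_i+\psi v,\qquad \rho\in\R^\ell,\ v\in\R^m .
\]
The map $(\sigma,\rho,v)\mapsto(\sigma,\chi(\sigma))$ has constant rank $\ell+1$
near $(\sigma_0,0,0)$. Its local image is a manifold $S$, which is parametrized by
$(\sigma,\rho)$ for every fixed small $v$. Hence $\partial_s+g(\cdot,u)$ is tangent
to $S$ near the reference point for all $u$ close to $\bar u(\sigma_0)$. By
analyticity this holds for all $u\in U$. All brackets are then tangent to $S$, so
$\dim\cL_0\le\ell$. By (i), the $\psi_i$ produce all of $\cL_0$ at time $\sigma_0$,
and therefore at time $b$.
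\end{proof}

We use two consequences without further comment. First, $\dim\cL_0$ is maximal on
an open dense subset of every time slice. Otherwise, by (i), it would fail to be
maximal on an open set of $(s,\chi)$, contradicting analyticity. Second, regularity
is an open property among trajectories along which $\dim\cL_0$ is maximal.

\section{Characterization of Exact Observers}\label{sec:main}

\subsection{Analytic Kernels}

\begin{theorem}[Converse theorem]\label{thm:main}
Let Assumption~\ref{as:an} hold and let $\fg$ be a real matrix Lie algebra.
\begin{enumerate}
\item If the plant has an analytic observable $\fg$-form, then it has a locally
exact $\fg$-observer with analytic kernel and analytic read-out.
\item If the plant has a locally exact $\fg$-observer with analytic kernel, then it
has an analytic observable $(\fg\oplus\fg)$-form. The orbits of its action have
constant codimension $n-d$, and the form is observable on every subinterval of some
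trajectory in its domain.
\end{enumerate}
Consequently, within each of the classes of abelian, nilpotent, solvable and
arbitrary Lie algebras, a locally exact observer with analytic kernel exists if and
only if an analytic observable form of type \eqref{eq:lie} exists.
\end{theorem}

\begin{proof}
(i) Shift time so that the form is observable along a trajectory on $[0,T]$. Let
$\Phi(s)$ be the transition matrix of $DZ_K$ along it. The kernels of the matrices
$c_z\Phi(s)$ intersect trivially, so finitely many of them do. Take the
corresponding instants, together with $0$ and $T$, as sampling instants.

By Lie's theorem on local transformation groups \cite{Palais}, the action $Z$
integrates to a local analytic action $(\Gamma,z)\mapsto\Gamma\cdot z$ of $\cG$.
Add instants until $G(s)G(t_{i-1})^{-1}$ stays in its domain for
$s\in[t_{i-1},t_i]$. Then, on all nearby trajectories,
\[
  z(t_i)=\big(G(t_i)G(t_{i-1})^{-1}\big)\cdot z(t_{i-1}).
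\]
The equations $c(t_i,z(t_i),y(t_i))=0$ thus involve only $z(0)$ and $\cM$. Their
Jacobian with respect to $z(0)$ consists of the blocks $c_z\Phi(t_i)$ and has rank
$r$. The implicit function theorem, applied to $r$ of these equations, gives
$z(0)$ and hence $z(T)$ as analytic functions of $\cM$. A local left inverse of
$(\tau(T,\cdot),h)$ gives $x(T)$.

(ii) Apply Lemma~\ref{lem:reg} to the joint system \eqref{eq:sys},
\eqref{eq:filter} on $X\times\cG$. Write variations as $(\delta x,\kappa)$ with
$\kappa=\delta G\,G^{-1}\in\fg$. They satisfy
\begin{equation}\label{eq:var}
  \dot{\delta x}=f_x\delta x+f_u\delta u,\qquad
  \dot\kappa=[K,\kappa]+\delta K,\qquad
  \delta K=K_yh_x\delta x+K_u\delta u .
\end{equation}
The joint system is invariant under right multiplication of $G$ by constants. Hence
$\cL_0$ is a subspace $\cL_0(s,x)\subset\R^n\oplus\fg$ that does not depend on $G$.
Its projection to $\R^n$ is $\Delta(x)$. The part of a variation that the observer
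sees at a sampling instant is
\[
  E(\delta x,\kappa)=(h_x\delta x,\kappa).
\]
Call $(s,x)$ \emph{good} if $\cL_0(s,x)$ has its maximal dimension $\ell_0$ and $E$
is injective on it.

\emph{Step 1: every good point carries a form.}
Near a good point and $G=I$, the Frobenius theorem provides an analytic submersion
$\pi(s,x,G)$ onto an open set $\cZ\subset\R^r$ with connected fibers and
$\ker\dd\pi=\cL$. The fields $G\mapsto-G\xi$ commute with the joint dynamics. They
therefore descend to fields $Z_\xi$ on $\cZ$, which form an action of $\fg$.

Put $\tau(s,x)=\pi(s,x,I)$. At $G=I$ we have $KG=GK$, so the statement that $\pi$
is a first integral reads
\[
  \tau_s+\tau_xf=Z_K(\tau).
\]
The derivative of $\pi$ at fixed time and $G=I$ is the surjection
\begin{equation}\label{eq:zeta}
  (\delta x,\kappa)\longmapsto\zeta=\tau_x\delta x-Z_\kappa(\tau),
\end{equation}
whose kernel is $\cL_0$. If $\tau_x\delta x=0$ and $h_x\delta x=0$, then
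$(\delta x,0)\in\cL_0\cap\ker E$, so $\delta x=0$. Thus $(\tau,h)$ is an immersion.
Let $c=0$ be a set of independent local equations for the image of
$(s,x)\mapsto(s,\tau,h)$. Then
\begin{equation}\label{eq:kerc}
  \ker c_z=\tau_x(\ker h_x).
\end{equation}
The $Z_\xi$ span the image of $0\oplus\fg$ modulo $\cL_0$, which has codimension
$n-\dim\Delta(x)$.

Along solutions of \eqref{eq:var}, the vector $\delta z=\tau_x\delta x$ obeys
$\dot{\delta z}=DZ_K\,\delta z+Z_{\delta K}$. The bracket relation of an action
gives
\[
  \tfrac{\dd}{\dd s}Z_\kappa(z)=Z_{\delta K}+Z_{[K,\kappa]}+DZ_\kappa\,Z_K
  =Z_{\delta K}+DZ_K\,Z_\kappa .
\]
Subtracting yields
\begin{equation}\label{eq:par}
  \dot\zeta=DZ_K\,\zeta .
\end{equation}

\emph{Step 2: good points exist.}
By Lemmas~\ref{lem:test} and~\ref{lem:reg}, some trajectory in $\cO$ satisfies
\eqref{eq:test}, has $\dim\cL_0=\ell_0$, and is regular on $(t_{N-1},T)$. Any
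element of $\cL_0\cap\ker E$ at time $T$ is produced by an input variation in that
interval. This variation has $\delta\cM=0$, so the element is zero by
\eqref{eq:test}. Hence $(T,x(T))$ is good.

\emph{Step 3: good points at all sampling instants.}
Choose $\ell_0$ differences or brackets of the joint fields that span $\cL_0$ at
this point. Some $\ell_0\times\ell_0$ minor of their images under $E$ is nonzero
there. This minor is analytic on $J\times X$, and every point where it is nonzero
is good. Hence there is an arbitrarily small $\varepsilon$ for which good points
are dense in each slice $s=t_i+\varepsilon$. Replace the kernel by
\begin{equation}\label{eq:double}
  \diag\big(K(s,y,u),\,K(s+\varepsilon,y,u)\big)\in\fg\oplus\fg .
\end{equation}
The new observer records more data, so it is still exact. The new $\cL_0(s,x)$
projects onto the old $\cL_0(s+\varepsilon,x)$. Therefore $E$ is injective on the
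new space whenever it is injective on the old one. For the new kernel, good points
are thus open and dense in every slice $s=t_i$. All symbols now refer to the new
kernel.

\emph{Step 4: observability.}
Shrink $\cO$ so that \eqref{eq:test} holds. By perturbing $x(0)$, arrange that all
points $(t_i,x(t_i))$ are good and that $\dim\Delta(x(T))=d$. By
Lemma~\ref{lem:reg}, arrange also that the trajectory is regular on each interval
$(t_{i-1},t_i)$. These conditions are open, so the input can be taken to be a
polynomial. The trajectory is then analytic in $s$.

Construct the form of Step~1 near $(T,x(T))$. Suppose that $\zeta$ solves
\eqref{eq:par} and satisfies $c_z\zeta=0$ on a subinterval in the domain of the
form. Since \eqref{eq:zeta} is onto, $\zeta$ is the image of a solution $\psi$ of
\eqref{eq:var} with $\delta u=0$. This solution is analytic on all of $[0,T]$. By
Lemma~\ref{lem:reg}(i), there is a basis $L(s)$ of $\cL_0$ along the trajectory
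that consists of such solutions.

By \eqref{eq:kerc}, $\psi\in\cL_0+\ker E$ on the subinterval. There, all minors of
order $\ell_0+1$ of the matrix $E\,[L,\psi]$ vanish. By analyticity they vanish on
$[0,T]$. At each $t_i$ the matrix $EL$ has rank $\ell_0$, so there are vectors
$\delta x_i\in\ker h_x$ with
\[
  (\delta x_i,0)\in\psi(t_i)+\cL_0,\qquad i=0,\dots,N .
\]
Vary the initial state by $\delta x_0$. By Lemma~\ref{lem:reg}(i), the homogeneous
equation carries $(\delta x_{i-1},0)$ into $\psi(t_i)+\cL_0$. By regularity, an
input variation in $(t_{i-1},t_i)$ corrects the result to $(\delta x_i,0)$. The
total variation has $\delta\cM=0$, so $\delta x_N=0$ by \eqref{eq:test}. Hence
$\psi(T)\in\cL_0$. Then $\psi\in\cL_0$ at all times, which means $\zeta=0$.

The last assertion of the theorem follows because the four classes of algebras are
closed under direct sums.
\end{proof}

\begin{remark}[Role of the shifted kernel]
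For $\ddot y=u$ and $k=su$, the coordinate is $z=s\dot y-y$. It equals a measured
quantity at the single instant $s=0$, which is how boundary conditions make an MF
observer exact. The shifted copy in \eqref{eq:double} converts such information
into a constraint that holds at all times.
\end{remark}

\begin{remark}[Measurement noise]
The read-out in part (i) is analytic near the nominal data. A sufficiently small
bounded measurement error $\nu$ therefore causes an estimation error of order
$\sup|\nu|$. Thus, if an exact observer with analytic kernel exists at all, then
one with a finite local noise gain exists in the same class.
\end{remark}

\subsection{Explicit Normal Forms}

For the two most common kinds of data, Lie algebras can be removed from the
statement.

\begin{corollary}[Scope of the MF method]\label{cor:forms}
Under Assumption~\ref{as:an}, and for analytic kernels and forms, the following
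hold.
\begin{enumerate}
\item A locally exact observer based on modulated integrals and output samples
exists if and only if the plant has an observable form
\begin{equation}\label{eq:adaptive}
  \dot z=A(s)z+\Lambda(\theta)\,\phi(y,u,s),\qquad\dot\theta=0,\qquad
  0=c(s,z,\theta,y).
\end{equation}
For a strongly accessible plant, $\theta$ can be omitted and $\Lambda=I$.
\item For a strongly accessible plant, such an observer with a separable kernel
exists if and only if the plant has an observable form
\[
  z=\tau(x),\qquad \dot z=Az+\phi(y,u),\qquad 0=c(z,y)
\]
with a constant matrix $A$.
\item For a strongly accessible plant, a locally exact observer based on iterated
integrals and output samples exists if and only if the plant has an observable form
\begin{equation}\label{eq:tri}
  \dot z_j=P_j(z_1,\dots,z_{j-1};s,y,u),\quad j=1,\dots,r,\qquad 0=c(s,z,y),
\end{equation}
where each $P_j$ is a polynomial in $z_1,\dots,z_{j-1}$.
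\end{enumerate}
\end{corollary}

\begin{proof}
(i) Theorem~\ref{thm:main}(ii) gives commuting fields $Z_\xi$ whose span has
constant dimension. Choose coordinates $(z,\theta)$ in which a maximal independent
subfamily becomes $\partial/\partial z_1,\partial/\partial z_2,\dots$. The other
fields are combinations of these, and by commutativity their coefficients depend
only on $\theta$. This is \eqref{eq:adaptive} with $A=0$ and $\dim\theta=n-d$.

Conversely, multiplying $z$ by the inverse transition matrix of $A$ removes the
term $A(s)z$. The right-hand side is then a combination of the commuting fields
$\Lambda_{jl}(\theta)\,\partial/\partial z_i$ with coefficients depending on
$(s,y,u)$, and Theorem~\ref{thm:main}(i) applies.

(ii) Sufficiency follows as in (i), with $k=e^{-As}\phi(y,u)$. For necessity, note
that \eqref{eq:double} preserves separability. So (i) gives
\[
  \tau_s+\tau_xf=\varphi(s)\alpha(h(x),u).
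\]
Finite sums of products of a function of $s$ and a function of $x$ are preserved by
the operators $\partial_s+f(\cdot,u)$. Hence the derivative of $\tau$ along any
difference or bracket of these fields is such a sum. These fields do not depend on
$s$ and span $\R^n$, so $\tau_x$ is locally such a sum too. The components of all
the maps $\tau(s,\cdot)$ therefore span a finite-dimensional space of functions,
which also contains the components of $\tau_s(s,\cdot)$.

Choose a basis $\hat\tau(x)$ of this space among those components. The displayed
equation gives $\hat\tau_xf=A\hat\tau+B\alpha$ with constant $A$ and $B$. Moreover,
$\tau=S(s)\hat\tau$ for a matrix $S$, so $(\hat\tau,h)$ is an immersion. Take
independent local equations of its image as the constraint.

An unobservable solution of the new form is
$\hat\zeta=\hat\tau_x\delta x(s)$ with $h_x\delta x=0$ and
$\dot{\hat\zeta}=A\hat\zeta$. Differentiating the identity
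$(\dot S+SA)\hat\tau=(\varphi-SB)\alpha$ along $\delta x$ gives
$(\dot S+SA)\hat\zeta=0$. Thus $S\hat\zeta=\tau_x\delta x$ is constant, and so it
is an unobservable solution of the old form. It vanishes, whence $\delta x=0$ and
$\hat\zeta=0$.

(iii) Theorem~\ref{thm:main}(ii) gives a transitive action of a nilpotent algebra.
Locally this is the action of a simply connected nilpotent group on a coset space.
In coordinates given by a Malcev basis through the isotropy algebra, the $j$th
component of each generator is a polynomial in the preceding coordinates
\cite{CorwinGreenleaf,Kawski}. This gives \eqref{eq:tri}.

Conversely, assign positive weights to $z_1,z_2,\dots$ in turn so that the weight
of $z_j$ exceeds the weighted degree of $P_j$. The polynomial fields that lower the
weighted degree form a finite-dimensional Lie algebra. It acts faithfully, by
strictly triangular matrices, on the polynomials whose weighted degree is at most
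the largest weight. Theorem~\ref{thm:main}(i) applies.
\end{proof}

System \eqref{eq:ltv} is the case $c=Cz-y$ of part (i). Up to a change of
variables, the only further freedom lies in the output equation, in constant
unknown coefficients of the injection, and in components of the state that are read
directly from $y$.

\subsection{Piecewise Smooth Kernels}

Kernels with compact support, or with flat ends, are not analytic. For them the
rank of $\cL_0$ may change exactly at $s=T$, so Step~1 above is not available. The
next theorem shows that the Lie structure is nevertheless forced. It makes no claim
about the observability of the form.

\begin{theorem}[Necessity without analyticity of the kernel]\label{thm:smooth}
Let Assumption~\ref{as:an} hold. If a $\fg$-observer with piecewise smooth kernel
$K$ is locally exact, then the plant has a smooth $\fg$-form with the same kernel.
The orbits of its action have constant codimension $n-d$.
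\end{theorem}

\begin{proof}
Shrink $\cO$ so that \eqref{eq:test} holds and $\dim\Delta(x(T))=d$. By the
Frobenius theorem, near a terminal point there are time-dependent coordinates
$(w,\theta)\in\R^d\times\R^{n-d}$ with $\dot\theta=0$ for all inputs. Shrink $\cO$
again and choose $a\in(t_{N-1},T)$ so that on $[a,T]$ the kernel is smooth and all
trajectories stay in this chart. In this proof, regularity refers to the plant
alone.

\emph{Step 1: a maximal space of filter variations.}
For $\gamma\in\cO$ and $b\in(a,T)$, let $\fl(\gamma,b)\subset\fg$ be the space of
all $\kappa(b)$ produced by input variations after time $a$ that have
$\delta x(b)=0$. Among the pairs for which $\gamma$ is regular on $(a,b)$, choose
one for which $\ell=\dim\fl(\gamma,b)$ is largest. Let $\bar w$ be its value of
$w(b)$.

There are $d+\ell$ variations in $C_c^\infty(a,b)$ whose effects on $(w(b),G(b))$
are independent. Add their linear combinations to the input. Vary $x(0)$ as well, so
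that $\theta$ changes and $w(a)$ does not. Solving $w(b)=\bar w$ for $d$ of the
coefficients leaves a smooth family $\gamma_{\theta,\eta}$, with $\eta$ in a ball
of $\R^\ell$. Each member is regular on $(a,b)$, and $\eta\mapsto G(b)$ is an
embedding. We take the parameter ranges so small that the family stays in $\cO$
under all sufficiently small changes of the input after time $b$. Put
\[
  \fl_{\theta,\eta}=\big\{(\partial_\eta G(b)\,\delta\eta)\,G(b)^{-1}:
  \delta\eta\in\R^\ell\big\},\qquad
  \fk_\theta=\bigcap_\eta\fl_{\theta,\eta}.
\]
An element $\xi$ belongs to $\fk_\theta$ exactly when the field $G\mapsto\xi G$ is
tangent to the image of the embedding. Hence $\fk_\theta$ is a subalgebra.

Choose $\bar\theta$ so that $\dim\fk_{\bar\theta}$ is minimal. Finitely many values
of $\eta$ suffice in the intersection at $\bar\theta$. For nearby $\theta$, the
intersection over these values contains $\fk_\theta$, and its dimension cannot have
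increased. By minimality it equals $\fk_\theta$. So $\fk_\theta$ has constant
dimension and is smooth near $\bar\theta$.

\emph{Step 2: later variations stay in $\fk_\theta$.}
Continue from $(\bar w,\theta)$ at time $b$ with any of the nearby inputs, and put
$\Gamma(s)=G(s)G(b)^{-1}$. This matrix does not depend on $\eta$. We claim that,
for $s\in(b,T)$ and input variations after $b$,
\begin{equation}\label{eq:loop}
  \delta x(s)=0\quad\Longrightarrow\quad
  \Gamma(s)^{-1}\delta\Gamma(s)\in\fk_\theta .
\end{equation}
Indeed, let $\gamma$ be the full trajectory that starts with
$\gamma_{\theta,\eta}$. It is regular on $(a,s)$. The space $\fl(\gamma,s)$
contains both $\Gamma\fl_{\theta,\eta}\Gamma^{-1}$ and
$\delta\Gamma\,\Gamma^{-1}$. Its dimension is at most
$\ell=\dim\fl_{\theta,\eta}$. Thus $\Gamma^{-1}\delta\Gamma\in\fl_{\theta,\eta}$
for every $\eta$, which proves \eqref{eq:loop}.

\emph{Step 3: the coordinates.}
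Fix $b'\in(b,T)$ and a continuation $\bar u$ that is regular on $(b,b')$ for
$\theta=\bar\theta$. The distribution $(\Gamma\fk_\theta)\oplus0$ on the pairs
$(\Gamma,\theta)$ is involutive and has constant rank. Near the nominal value of
$(\Gamma(T),\theta)$, let $\pi$ be a submersion whose fibers are its local leaves.
The fields $\Gamma\mapsto\xi\Gamma$ preserve the distribution, so they descend to
an action $Z$. Its orbits are the level sets of $\theta$. For $s$ near $T$, the
variable $z=\pi(\Gamma(s),\theta)$ satisfies $\dot z=Z_{K(s,y,u)}(z)$.

Choose $\psi_1,\dots,\psi_d\in C_c^\infty(b,b')$ with independent effects on
$w(b')$. Let $\psi$ be a smooth scalar function that vanishes on $[0,b']$ and
equals one near $T$. Apply the inputs $\bar u+\sum_i\rho_i\psi_i+\psi v$. Near
$s=T$, the variables $(s,x(s),v)$ are local coordinates for $(s,\rho,\theta,v)$.
Hence $z$ is a smooth function of $(s,x,v)$. By \eqref{eq:loop}, its derivative
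with respect to $v$ vanishes for $s<T$, and by continuity also for $s=T$. Thus
$z=\tau(s,x)$. Since $u(s)=\bar u(s)+v$, the equation $\tau_s+\tau_xf=Z_K(\tau)$
holds for all $(s,x,u)$ with $s\le T$ near the nominal terminal point.

\emph{Step 4: immersion.}
Suppose that $\tau_x\delta x=0$ and $h_x\delta x=0$ at that point. Produce
$\delta x$ by varying $(\rho,\theta)$. The first equation gives $\delta\theta=0$
and $\Gamma^{-1}\delta\Gamma\in\fk_{\bar\theta}\subset\fl_{\bar\theta,\eta}$. Add a
variation of $\eta$ with $\kappa(b)=-\Gamma^{-1}\delta\Gamma$. This makes
$\delta G(T)=0$ and leaves $\delta x(T)$ unchanged. Nothing has been varied before
time $a$, so $\delta\cM=0$, and \eqref{eq:test} gives $\delta x=0$. Hence
$(\tau,h)$ is an immersion at the terminal point, and therefore also at nearby
points with $s<T$.
\end{proof}

\section{Examples}\label{sec:ex}

The impossibility statements in this section hold for all piecewise smooth kernels,
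all horizons, any finite number of samples and any read-out. The existence
statements use analytic kernels.

\subsection{Pendulum with Nonlinear Friction}

The pendulum in \cite{Noack} has friction that is linear in the velocity. Consider
instead
\begin{equation}\label{eq:pend}
  \dot y=v,\qquad\dot v=F(v)-\sin y+u,
\end{equation}
where the angle $y$ is measured and $F$ is analytic on an open interval. This plant
is strongly accessible, and it is observable for every input.

\begin{theorem}[Friction laws]\label{thm:pend}
If \eqref{eq:pend} has a locally exact observer with piecewise smooth kernel, then
$F$ is a finite linear combination of functions $v^je^{\lambda v}$ with
$j\in\mathbb N_0$ and $\lambda\in\mathbb C$. For polynomial $F$ and such kernels,
the following hold.
\begin{enumerate}
\item If $\deg F\le2$, there is a locally exact observer based on modulated
integrals and output samples.
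\item If $\deg F=3$, there is a locally exact
$(\mathfrak{sl}_2\oplus\mathfrak{sl}_2)$-observer, but none with a solvable Lie
algebra. In particular, iterated integrals of any depth do not suffice.
\item If $\deg F\ge4$, there is no locally exact $\fg$-observer for any $\fg$.
\end{enumerate}
\end{theorem}

The first assertion excludes, for example, the smoothed Coulomb laws
$F=-\tanh v$ and $F=-\arctan v$.

\begin{proof}
Kernels are arbitrary functions of $(y,u)$, so in the equations of a form we may
rename $u-\sin y$ as $u$.

\emph{Existence.}
For $F=F_0+F_1v+F_2v^2$, put $z_1=\int_0^ye^{-F_2\eta}\,\dd\eta$ and
$z_2=e^{-F_2y}v$. Then
\[
  \dot z_1=z_2,\qquad\dot z_2=F_1z_2+e^{-F_2y}(F_0+u),
\]
and $z_1$ is measured. Corollary~\ref{cor:forms}(i) applies.

For cubic $F$, write $F=P_i+vQ_i$ in two ways:
\[
  P_1=F(0),\quad Q_1=\frac{F-F(0)}{v},\qquad P_2=F(0)-v,\quad Q_2=Q_1+1 .
\]
Let $\Phi^i$ be the flow of $Q_i(v)\partial_v$, and put $z_i=\Phi^i_{-y}(v)$ near
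$y=0$. Then
\[
  \dot z_i=\partial_v\Phi^i_{-y}(v)\,\big(P_i(v)+u\big).
\]
The polynomial fields of degree at most two form the algebra $\mathfrak{sl}_2$,
which is preserved by $\Phi^i$. Each $z_i$ therefore satisfies a Riccati equation
with coefficients analytic in $(y,u)$. Take the constraint
$\Phi^1_y(z_1)=\Phi^2_y(z_2)$.

With $y$ and $u$ held as known signals, $v_i=\Phi^i_y(z_i)$ obeys
$\dot v_i=P_i(v_i)+u+\dot yQ_i(v_i)$. Its linearization is
$\dot{\delta v}_i=(F'-Q_i)\,\delta v_i$. Since $Q_2-Q_1=1$, the identity
$\delta v_1\equiv\delta v_2$ forces both variations to vanish. The form is
observable, and Theorem~\ref{thm:main}(i) applies.

\emph{Reduction to a linear equation.}
Suppose that a locally exact $\fg$-observer exists. Theorem~\ref{thm:smooth} gives
a transitive $\fg$-form with $\tau_v\ne0$. We first construct, on some open set, a
vector $\omega(s,y,v)\ne0$ such that $\omega_v$ is not parallel to $\omega$ and
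\begin{equation}\label{eq:proj}
  \omega_s+v\omega_y+(F+u)\omega_v=B(s,y,u)\,\omega+\mu(s,y,v,u)\,\omega .
\end{equation}
Here $\mu$ is scalar, and $B$ lies in a solvable matrix algebra if $\fg$ is
solvable.

Identify $\cZ$ with a local coset space $\cG/\mathcal H$. Let $\fk(z)$ be the
isotropy algebra at $z$ and let $e$ be its dimension. The line
$\bigwedge^e\fk(z)$ in $\bigwedge^e\fg$ moves by the representation induced by the
adjoint one. If this line, evaluated at $z=\tau$, depends on $v$, let $\omega$ span
it.

Otherwise, let $\mathcal N$ be the normalizer of $\mathcal H$. The map
$z\mapsto\fk(z)$ is locally a principal bundle with group
$\mathcal N/\mathcal H$, whose right action commutes with $\cG$. By Ado's theorem,
the fiber coordinate in a local trivialization can be written as a matrix $\omega$.
It satisfies $\dot\omega=B\omega$, where $B$ depends only on $K$ and on the base
point, and hence only on $(s,y,u)$. Since $\tau_v\neq0$, we have $\omega_v\ne0$.
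Regard $\omega$ as a vector and append the constant entry $1$. This establishes
\eqref{eq:proj} in both cases.

\emph{Dependence on the velocity.}
Differentiate \eqref{eq:proj} with respect to $u$ at a value $u_0$. After
multiplying $\omega$ by a scalar function, which changes only $\mu$, we obtain
$\omega_v=B_u(s,y,u_0)\,\omega$. On a smaller open set of $(s,y)$ it follows that
\[
  \omega=\sum_\lambda\sum_{j=0}^{N_\lambda}v^je^{\lambda v}\omega_{\lambda j}.
\]
The exponents $\lambda(s,y)$ are distinct and smooth, and the $N_\lambda$ are
constant. The smooth vectors $\omega_{\lambda j}(s,y)$ are linearly independent,
because they are multiples of the members of Jordan chains. There are at least two
of them, since $\omega_v$ is not parallel to $\omega$.

Fix $(s,y)$ and apply to \eqref{eq:proj} a linear functional that equals one on
$\omega_{\lambda j}$ and zero on the other vectors. For every pair $(\lambda,j)$
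this gives
\begin{equation}\label{eq:mu}
  \mu=(F+u_0)\Big(\lambda+\frac jv\Big)+\lambda_sv+\lambda_yv^2
      +v^{-j}\sum_{\lambda'}e^{(\lambda'-\lambda)v}q_{\lambda j\lambda'}(v),
\end{equation}
where $q_{\lambda j\lambda'}$ is a polynomial of degree at most $N_{\lambda'}+1$.
Compare the pairs $(\lambda,0)$ and $(\lambda',0)$ if there are two exponents, and
the pairs $(\lambda,0)$ and $(\lambda,1)$ if there is only one. Solving for $F$
proves the first assertion of the theorem.

Now let $F$ be a polynomial. Distinct exponentials are linearly independent over
the rational functions. The rational part of the right-hand side of \eqref{eq:mu}
is therefore the same for all pairs. For $j\ge N_\lambda-1$ it equals
\[
  F(v)\,(\lambda+j/v)+O(v^2)\qquad(v\to\infty).
\]
If there are two different exponents, comparing $(\lambda,N_\lambda)$ with
$(\lambda',N_{\lambda'})$ gives $\deg F\le2$. If there is only one, comparing
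$j=N_\lambda$ with $j=N_\lambda-1$ gives $F/v=O(v^2)$, so $\deg F\le3$. This proves
(iii).

\emph{Solvable algebras.}
By Lie's triangularization theorem, $B$ is lower triangular in a fixed complex
basis. Divide $\omega$ by its first component that is not identically zero, and
restrict to an open set where that component does not vanish. Let $\zeta$ be the
first of the resulting ratios that depends on $v$. It satisfies
\[
  \zeta_s+v\zeta_y+(F+u)\zeta_v=a(s,y,u)\,\zeta+b(s,y,u),
\]
and hence $\zeta_v=a_u\zeta+b_u$. Work on an open set where $\zeta_v\ne0$. If
$a_u\equiv0$, then $\zeta$ is affine in $v$, and the equation gives $\deg F\le2$.
Otherwise $(1,\zeta)$ is a solution of an equation of type \eqref{eq:proj} with the
two exponents $0$ and $a_u$. The preceding argument applies to complex solutions
as well, and again gives $\deg F\le2$. This completes (ii).
\end{proof}

\subsection{Two-link Manipulator}

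Consider a fully actuated planar arm with two revolute joints, measured angles
$y=q$ and no friction,
\begin{equation}\label{eq:arm}
  M(q_2)\ddot q+C(q,\dot q)\dot q+g(q)=u .
\end{equation}
The inertia matrix $M$ is analytic, $2\pi$-periodic and positive definite, with
$M_{11}=m_0+2m_1\cos q_2$ and $m_1\ne0$. The term $C\dot q$ collects the associated
Coriolis and centrifugal forces, and $g$ is analytic. The link between
linearizing velocity coordinates and Killing fields is known from
\cite{Venkatraman}. Theorem~\ref{thm:smooth} turns it into an obstruction to the
observer itself.

\begin{theorem}[Single versus iterated integrals]\label{thm:arm}
The plant \eqref{eq:arm} has no locally exact observer based on output samples and
modulated integrals with piecewise smooth kernels. It has one based on output
samples and iterated integrals.
\end{theorem}

\begin{proof}
Introduce
\[
  \psi=q_1+\int_0^{q_2}\frac{M_{12}}{M_{11}},\qquad
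  \rho=\int_0^{q_2}\sqrt{\frac{\det M}{M_{11}}},\qquad
  r(\rho)=\sqrt{M_{11}} .
\]
The inertia metric becomes $r(\rho)^2\dd\psi^2+\dd\rho^2$, whose Gaussian curvature
is $-r''/r$. The function $r$ is positive, periodic and not constant. If the
curvature were constant, integrating $r''$ over a period would show that it is
zero, and $r$ would be constant. By analyticity, the curvature is not constant on
any open set.

The plant is strongly accessible. Suppose that modulated integrals suffice.
Theorem~\ref{thm:smooth} then gives a transitive abelian action. Straightening it
yields $\dot\tau=\phi(s,q,u)$ with $\tau_v$ injective, where $v=\dot q$.
Differentiation with respect to $u$ gives $\tau_vM^{-1}=\phi_u$. Each component of
$\tau$ is therefore of the form
\[
  \langle\xi_i(s,q),v\rangle+\beta_i(s,q),
\]
with the inner product of the inertia metric. The terms of $\dot\tau$ that are
quadratic in $v$ must vanish, so $\langle\nabla_v\xi_i,v\rangle=0$. Thus each
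$\xi_i(s,\cdot)$ is a Killing field. These fields span the tangent spaces because
$\tau_v$ is injective. Killing fields preserve the curvature, so it is locally
constant, a contradiction.

For the second assertion, put $P=r^2\dot\psi$ and $\sigma=\dot\rho$. The equations
of motion become
\[
  \dot P=\phi_1(q,u),\qquad\dot\psi=\frac{P}{r^2},\qquad
  \dot\sigma=\frac{r'}{r^3}P^2+\phi_2(q,u),\qquad\dot\rho=\sigma,
\]
where $r$ and $r'$ are evaluated at the measured angle. This has the form
\eqref{eq:tri}, with the constraint that $\psi$ and $\rho$ equal their measured
values. In the linearization, $\delta\psi\equiv0$ and $\delta\rho\equiv0$ imply
$\delta P=\delta\sigma=0$. Corollary~\ref{cor:forms}(iii) applies.
\end{proof}

\section{Conclusion}\label{sec:concl}

For analytic plants and analytic kernels, locally exact reconstruction from
finitely many samples of the output and of a linear filter is equivalent to the
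existence of an observable Lie system driven by the measured signals. For modulated
integrals and strongly accessible plants, this system has LTV dynamics with
input-output injection. The dynamics assumed in MF observer design are thus forced
by exactness, and no choice of read-out removes them. Iterated integrals and
general linear filters each enlarge the class strictly, yet a pendulum with quartic
friction already lies outside all of them.

Three questions remain open here. The first is a global characterization. The
second is whether piecewise smooth kernels also force the observability of the
form. The third is the corresponding classification for smooth filters that are
nonlinear in their own state.

\begin{thebibliography}{99}\small

\bibitem{AmbroseSinger}
W.~Ambrose and I.~M. Singer. A theorem on holonomy.
\emph{Trans. Amer. Math. Soc.}, 75:428--443, 1953.

\bibitem{BernardAndrieu}
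P.~Bernard and V.~Andrieu. Luenberger observers for nonautonomous nonlinear
systems. \emph{IEEE Trans. Automat. Control}, 64:270--281, 2019.

\bibitem{Byrski}
W.~Byrski. The survey for the exact and optimal state observers in Hilbert spaces.
In \emph{European Control Conference}, 2003.

\bibitem{Carinena}
J.~F. Cari\~nena and J.~de Lucas. Lie systems: theory, generalisations, and
applications. \emph{Dissertationes Math.}, 479, 2011.

\bibitem{Coron}
J.-M. Coron. Linearized control systems and applications to smooth stabilization.
\emph{SIAM J. Control Optim.}, 32:358--386, 1994.

\bibitem{CorwinGreenleaf}
L.~Corwin and F.~P. Greenleaf. \emph{Representations of Nilpotent Lie Groups and
Their Applications, Part~I}. Cambridge University Press, 1990.

\bibitem{FliessSira}
M.~Fliess and H.~Sira-Ram\'irez. An algebraic framework for linear identification.
\emph{ESAIM Control Optim. Calc. Var.}, 9:151--168, 2003.

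\bibitem{Hazewinkel}
M.~Hazewinkel, S.~I. Marcus, and H.~J. Sussmann. Nonexistence of
finite-dimensional filters for conditional statistics of the cubic sensor problem.
\emph{Systems Control Lett.}, 3:331--340, 1983.

\bibitem{Jouan}
P.~Jouan. Immersion of nonlinear systems into linear systems modulo output
injection. \emph{SIAM J. Control Optim.}, 41:1756--1778, 2003.

\bibitem{JouffroyReger}
J.~Jouffroy and J.~Reger. Finite-time simultaneous parameter and state estimation
using modulating functions. In \emph{IEEE Conference on Control Applications},
2015.

\bibitem{KarafyllisJiang}
I.~Karafyllis and Z.-P. Jiang. Hybrid dead-beat observers for a class of nonlinear
systems. \emph{Systems Control Lett.}, 60:608--617, 2011.

\bibitem{Kawski}
M.~Kawski. Nilpotent Lie algebras of vectorfields.
\emph{J. Reine Angew. Math.}, 388:1--17, 1988.

\bibitem{KrenerIsidori}
A.~J. Krener and A.~Isidori. Linearization by output injection and nonlinear
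observers. \emph{Systems Control Lett.}, 3:47--52, 1983.

\bibitem{Marani}
Y.~Marani, I.~N'Doye, and T.-M. Laleg-Kirati. Non-asymptotic state and disturbance
estimation for a class of triangular nonlinear systems using modulating functions.
arXiv:2306.07620, 2023.

\bibitem{Mazenc}
F.~Mazenc, M.~Malisoff, and S.-I. Niculescu. Sampled-data estimator for nonlinear
systems with uncertainties and arbitrarily fast rate of convergence.
\emph{Automatica}, 142, 2022.

\bibitem{Nagano}
T.~Nagano. Linear differential systems with singularities and an application to
transitive Lie algebras. \emph{J. Math. Soc. Japan}, 18:398--404, 1966.

\bibitem{Noack}
M.~Noack, I.~N'Doye, J.~Reger, and T.-M. Laleg-Kirati. Modulating function based
algebraic observer coupled with stable output predictor for LTV and sampled-data
systems. arXiv:2401.14988, 2024.

\bibitem{Ortega}
R.~Ortega, A.~Bobtsov, A.~Pyrkin, and S.~Aranovskiy. A parameter estimation
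approach to state observation of nonlinear systems.
\emph{Systems Control Lett.}, 85:84--94, 2015.

\bibitem{Palais}
R.~S. Palais. A global formulation of the Lie theory of transformation groups.
\emph{Mem. Amer. Math. Soc.}, 22, 1957.

\bibitem{Shinbrot}
M.~Shinbrot. On the analysis of linear and nonlinear dynamical systems from
transient-response data. NACA Technical Note 3288, 1954.

\bibitem{Sontag}
E.~D. Sontag. Universal nonsingular controls.
\emph{Systems Control Lett.}, 19:221--224, 1992.

\bibitem{Tsinias}
J.~Tsinias and C.~Kitsos. Observability and state estimation for a class of
nonlinear systems. arXiv:1803.08386, 2018.

\bibitem{Venkatraman}
A.~Venkatraman, R.~Ortega, I.~Sarras, and A.~van der Schaft. Speed observation and
position feedback stabilization of partially linearizable mechanical systems.
\emph{IEEE Trans. Automat. Control}, 55:1059--1074, 2010.

\bibitem{Yi}
B.~Yi, L.~Fang, and R.~Ortega. On the solvability of parameter estimation-based
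observers for nonlinear systems. arXiv:2603.09076, 2026.

\end{thebibliography}
\end{document}
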